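# A localization theorem for incremental stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a causal, well-posed feedback loop in continuous time. Its feedback operator is incrementally bounded, and its plant, possibly unstable, has an incremental coprime factorization. Suppose an incremental gain bound is known for its finite-energy trajectories. We prove that the homology of the set of destabilizing inputs is determined in an arbitrarily small neighborhood of any one such trajectory. No smoothness, time invariance or fading memory is assumed. One consequence is that the loop is either incrementally stable or has a nowhere dense $L_2$ domain, so small-signal stability can replace a homotopy. Another is a nonlinear Nyquist theorem: if the loop has a well-posed Fréchet linearization at one trajectory, with $Z<\infty$ unstable modes, then the destabilizing inputs have the homology of a $(Z-1)$-sphere.

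## I. Introduction

An input–output stability proof must establish two things: that finite-energy solutions of the loop equations obey a bound, and that every finite-energy input has such a solution. Integral Quadratic Constraints (IQCs) and Scaled Relative Graphs (SRGs) address the first. The second is obtained either by requiring the bound on every finite horizon, following Zames [1], or by a homotopy, following Megretski and Rantzer [2]. Chaffey, Kharitenko, Forni and Sepulchre [3] gave an incremental form of the homotopy argument. If $H_1,H_2$ are incrementally bounded, and the loops $[H_1,\tau H_2]$, $\tau\in[0,1]$, share an incremental gain bound on their domains, then the domain of $[H_1,H_2]$ is $L_2$.

The Nyquist criterion works differently. It inspects a single loop, accepts an unstable plant, is necessary as well as sufficient, and counts the unstable modes when it fails. This paper recovers these features for nonlinear loops. We assume that the loop is causal and well-posed, that $H_2$ is incrementally bounded, that $H_1$ has an incremental coprime factorization, and that an incremental gain bound holds on the domain at $\tau=1$ only.

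Under these assumptions, Theorem 1 shows that instability is a local property. The homology of the set of inputs with infinite-energy response can be computed near any finite-energy trajectory, at any scale. In the lowest degree, this says that a loop which is stable for small perturbations of one input is incrementally stable for all inputs. Theorem 2 shows that the homology is unchanged when the loop is replaced by another that is close to it on a single ball. Theorem 3 then computes it from one well-posed Fréchet linearization, when one exists.

The SRG of Ryu, Hannah and Yin [4] was introduced to feedback analysis in [5], as a nonlinear Nyquist diagram. Chen, Khong and Sepulchre treat unstable plants using either finite-horizon SRGs [6], or a homotopy in an incremental gap with a second-order assumption on the controller [7]. Krebbekx, Tóth and Das [8] restore the encirclement count for a linear time-invariant (LTI) plant. Index methods are established for linear time-varying loops [9], and the study of instability through the $L_2$ domain goes back to Takeda and Bergen [10]. The stability test given here allows both components to be nonlinear, and needs no path of loops.

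If the loop equations are continuously Fréchet differentiable on $L_2$, then local stability propagates by the inverse function theorem and constancy of the semi-Fredholm index. If memory fades, one can wait for a trajectory to return to equilibrium. Neither argument is available here. Metric arguments alone are also delicate. Whether Hilbert space is bi-Lipschitz equivalent to a half-space is the same question as whether its ball is equivalent to its sphere [11], and in $\ell_p$, $p\ne2$, the ball and sphere are equivalent [12]. Our proof uses causality to place an error in the future of a signal, where it is orthogonal to an improvement made in the past. This recalls the use of asymptotic smoothness in the nonlinear geometry of Banach spaces [13]. The proof of Theorem 2 borrows from the regional robustness argument of Georgiou and Smith [14], and from continuation of the Conley index [15].

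Section II fixes notation. Section III proves the localization theorem, and Section IV the comparison and Nyquist theorems. Sections V and VI verify the incremental bound by SRGs and by IQCs. Section VII shows that a non-incremental bound would not suffice.

## II. Preliminaries

### A. Signals and systems

Let $L_2$ be the space of square-integrable signals $[0,\infty)\to\mathbb R^n$, and let $B(x,r)$ be its open ball with center $x$ and radius $r$. Let $P_T$ denote truncation to $[0,T]$, and $L_{2e}$ the space of signals all of whose truncations lie in $L_2$. An operator $H$ is *causal* if $P_THP_T=P_TH$ for all $T$. It is *incrementally bounded* if it maps $L_2$ to $L_2$ and is Lipschitz there. A causal operator with incremental gain at most $L$ extends to $L_{2e}$, where
$$
\|P_T(Hx-Hx')\|\le L\|P_T(x-x')\|. \tag{1}
$$

We study the loop
$$
e=u-H_2(y),\qquad y=H_1(e), \tag{2}
$$
denoted $[H_1,H_2]$. Throughout, $H_1:L_{2e}\to L_{2e}$ is causal, and $H_2$ is causal and incrementally bounded.

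The loop is *well-posed* if (2) has a unique solution $(e,y)$ in $L_{2e}$ for each $u\in L_{2e}$, this solution depends causally on $u$, and $u\mapsto P_T(e,y)$ is continuous on $L_2$ for each $T$. Its *domain* is the set of $u\in L_2$ for which $e,y\in L_2$. All other inputs in $L_2$ are called *destabilizing*. The loop has an *incremental bound on its domain* if $u\mapsto y$ is Lipschitz there. A well-posed loop with such a bound is *incrementally stable* if its domain is $L_2$.

**Definition 1.** An *incremental coprime factorization* of $H_1$ consists of causal, incrementally bounded operators $M,N,\Lambda$ such that $x\mapsto(Mx,Nx)$ maps $L_{2e}$ onto the graph of $H_1$, and $\Lambda(Mx,Nx)=x$.

If $H_1$ is incrementally bounded, take $M=I$, $N=H_1$ and $\Lambda(e,y)=e$. Every proper rational transfer function has such a factorization [16]. So does every $H_1$ for which some loop $[H_1,K]$ is incrementally stable: take $N$ to be its map $u\mapsto y$, $M=I-KN$ and $\Lambda(e,y)=e+Ky$. The existence of a factorization is therefore necessary for incremental stability.

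Given a factorization, the loop equations become $Fx=u$, where
$$
F:=M+H_2N. \tag{3}
$$

**Definition 2.** An operator $F$ is *admissible*, with constants $L,\gamma>0$, if:

- **(A1)** $F$ is causal, with incremental gain at most $L$ on $L_2$;
- **(A2)** $F$ is a bijection of $L_{2e}$, its inverse $\Sigma$ is causal, and $P_T\Sigma:L_2\to L_2$ is continuous for each $T$;
- **(A3)** $\|x-x'\|\le\gamma\|Fx-Fx'\|$ for all $x,x'\in L_2$.

Condition (A3) concerns finite-energy signals only. It is not assumed for truncations.

**Lemma 1.** *Suppose $H_1$ has an incremental coprime factorization, and $[H_1,H_2]$ is well-posed with an incremental bound on its domain. Then the operator (3) is admissible, and the domain is $F(L_2)$.*

*Proof.* Condition (A1) is immediate. Solutions of (2) correspond bijectively to solutions of $Fx=u$, through $(e,y)=(Mx,Nx)$ and $x=\Lambda(e,y)$. Well-posedness and (1) give (A2). This correspondence also shows that $x\in L_2$ if and only if $e,y\in L_2$, which identifies the domain. On the domain, $y$ is a Lipschitz function of $u$. Hence so are $e=u-H_2y$ and $x=\Lambda(e,y)$, which is (A3). ∎

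For admissible $F$, write
$$
D:=F(L_2),\qquad U:=L_2\setminus D .
$$
The map $F:L_2\to D$ is bi-Lipschitz, so it takes closed sets to closed subsets of $L_2$. In particular, $U$ is open. An input $u\in L_2$ belongs to $U$ exactly when $\|P_T\Sigma u\|\to\infty$ as $T\to\infty$.

For $x_0\in L_2$, the operator $x\mapsto F(x_0+x)-F(x_0)$ is admissible with the same constants. Passing to it only translates $D$ and $U$. We call this *centering* $F$ at $x_0$.

### B. Scaled Relative Graphs

Write $\Delta$ for the difference between two trajectories. The SRG of $H$ consists of the points
$$
\frac{\|\Delta y\|}{\|\Delta e\|}\exp\bigl(\pm j\angle(\Delta e,\Delta y)\bigr),
$$
over all pairs of trajectories $y=He$ with $e,y\in L_2$ and $\Delta e\neq0$. The point is $0$ when $\Delta y=0$.

The next lemma is the separation estimate of [3], without the chord property. That this property can be dropped was shown in [6].

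**Lemma 2.** *If $\operatorname{dist}(\operatorname{SRG}(H_1)^{-1},-\operatorname{SRG}(H_2))\ge m>0$, then any two $L_2$ solutions of (2) satisfy $\|\Delta y\|\le\|\Delta u\|/m$.*

*Proof.* Suppose $\Delta y\ne0$, and put $w=H_2y$. The pairs $(\Delta y,\Delta e)$ and $(\Delta y,\Delta w)$ give points $z_1\in\operatorname{SRG}(H_1)^{-1}$ and $z_2\in\operatorname{SRG}(H_2)$. Choose their signs so that $\operatorname{Im}z_1\ge0\ge\operatorname{Im}z_2$.

The component of $\Delta u=\Delta e+\Delta w$ along $\Delta y$ is $\operatorname{Re}(z_1+z_2)\Delta y$. By the reverse triangle inequality, its orthogonal component has norm at least $|\operatorname{Im}(z_1+z_2)|\,\|\Delta y\|$. Thus $\|\Delta u\|\ge|z_1+z_2|\,\|\Delta y\|\ge m\|\Delta y\|$. ∎

### C. Homology

We use singular homology with integer coefficients [17], written $\mathsf H_k$, and its reduced version $\widetilde{\mathsf H}_k$. By convention, $\widetilde{\mathsf H}_{-1}(X)$ is $\mathbb Z$ when $X$ is empty and zero otherwise, and the sphere $S^{-1}$ is empty. Thus $\widetilde{\mathsf H}_{-1}(U)$ detects stability, and $\widetilde{\mathsf H}_0(U)$ records the connected components of the destabilizing inputs.

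A nonempty space is *weakly contractible* if every continuous map into it from a sphere of dimension $k\ge0$ is null-homotopic. Its reduced homology then vanishes. If $X$ is weakly contractible and $A\subset X$, there is a natural isomorphism $\mathsf H_k(X,A)\cong\widetilde{\mathsf H}_{k-1}(A)$ for every $k\ge0$.

## III. Incremental localization

The main theorem says that adjoining an arbitrarily small piece of the domain removes all the topology of the destabilizing set.

**Theorem 1 (Localization).** *Let $F$ be admissible, and let $O\subset L_2$ be any open ball. Then $U\cup F(O)$ is weakly contractible. Consequently, for every open $W\subset L_2$ with $W\cap D=F(O)$, inclusion induces isomorphisms*
$$
\mathsf H_k(W,W\setminus D)\;\cong\;\mathsf H_k(L_2,U)\;\cong\;\widetilde{\mathsf H}_{k-1}(U),\qquad k\ge0. \tag{4}
$$

The proof deforms a compact family of inputs so that its finite-energy responses shrink. We reduce the initial segment of each response by a fraction $\lambda$. Since memory need not fade, this may disturb the future by an amount of order $\lambda$. But past and future are orthogonal, so the energy saved is of order $\lambda$, while the energy added is of order $\lambda^2$.

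Center $F$ at the center of $O$, so that $F(0)=0$, and define
$$
X_r:=U\cup F(B(0,r)),\qquad \varepsilon:=\frac1{1+\gamma^2L^2}.
$$
An input lies outside $X_r$ exactly when it belongs to $D$ and $\|\Sigma u\|\ge r$.

**Lemma 3.** *Let $K_0\subset K$ be compact, with $K_0\subset X_r$ and $K\subset X_R$. There is a homotopy $\Phi_\lambda:K\to L_2$, $\lambda\in[0,\varepsilon]$, starting at the inclusion, such that*
$$
\Phi_\lambda(K_0)\subset X_r\ \text{ for all }\lambda,\qquad \Phi_\varepsilon(K)\subset X_{R\sqrt{1-\varepsilon}} .
$$

*Proof.* By (A3), $\Sigma$ is continuous on $D$, so $\Sigma(K\cap D)$ and $\Sigma(K_0\cap D)$ are compact. We can therefore choose $\delta>0$ such that
$$
\begin{aligned}
\|\Sigma u\|+\delta&<r &&(u\in K_0\cap D),\\
\sqrt{1-\varepsilon}\,\|\Sigma u\|+\delta&<R\sqrt{1-\varepsilon} &&(u\in K\cap D).
\end{aligned} \tag{5}
$$
We can then choose $T$ such that
$$
\|(I-P_T)\Sigma u\|\le\delta\qquad(u\in K\cap D). \tag{6}
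$$

Let $h(u)$ be the radial projection of $P_T\Sigma u$ onto the closed ball of radius $R$ about $0$. The map $h$ is continuous by (A2). It satisfies $P_Th=h$, and equals $P_T\Sigma$ on $K\cap D$. For $S\ge T$, define
$$
\Phi^S_\lambda(u):=P_SF\bigl(\Sigma u-\lambda h(u)\bigr)+(I-P_S)u .
$$
The first term depends on $\Sigma u$ only through $P_S\Sigma u$. Hence $\Phi^S$ is jointly continuous in $(\lambda,u)$. Also $\Phi_0^S(u)=u$. By (1), and by causality of $\Sigma$, respectively,
$$
\|\Phi^S_\lambda(u)-u\|\le\lambda L\|h(u)\|, \tag{7}
$$
$$
P_S\Sigma\Phi^S_\lambda(u)=P_S\Sigma u-\lambda h(u). \tag{8}
$$

We show that $\Phi^S$ has the required properties when $S$ is large. Consider sequences $S_i\to\infty$, $\lambda_i\to\lambda$ in $[0,\varepsilon]$, and $u_i\to u$ in $K$, such that
$$
v_i:=\Phi^{S_i}_{\lambda_i}(u_i)\in D .
$$
Put $x_i=\Sigma v_i$. We claim that
$$
u\in D\quad\text{and}\quad\limsup_i\|x_i\|\le\sqrt{1-\lambda}\,\|\Sigma u\|+\delta. \tag{9}
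$$

By (7), the $v_i$ are bounded. By (A3), there is then a constant $C$ with $\|x_i\|\le C$ for all $i$. For each fixed $S$, equation (8) gives $\|P_S\Sigma u_i\|\le C+R$ once $S_i\ge S$. By continuity, $\|P_S\Sigma u\|\le C+R$ for every $S$. Thus $x:=\Sigma u$ lies in $L_2$, so $u\in D$ and $h(u)=P_Tx$.

On the interval $[0,T]$, equation (8) gives
$$
P_Tx_i=P_T\Sigma u_i-\lambda_ih(u_i)\longrightarrow(1-\lambda)P_Tx .
$$
Both $v_i$ and $u$ lie in $D$, so (A3) and (7) give
$$
\|x_i-x\|\le\gamma\bigl(\|u_i-u\|+\lambda_iL\|h(u_i)\|\bigr).
$$
Together with (6), this implies
$$
\limsup_i\|(I-P_T)x_i\|\le\gamma L\lambda\|x\|+\delta .
$$
Since $P_Tx_i$ and $(I-P_T)x_i$ are orthogonal,
$$
\limsup_i\|x_i\|\le\bigl((1-\lambda)^2+\gamma^2L^2\lambda^2\bigr)^{1/2}\|x\|+\delta .
$$
The bracket equals $1-2\lambda+\lambda^2/\varepsilon$, which is at most $1-\lambda$ because $\lambda\le\varepsilon$. This proves (9).

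Suppose now that $\Phi^S$ fails for arbitrarily large $S$. By compactness, there are sequences as above for which one of the following holds for all $i$:

- $u_i\in K_0$ and $\|x_i\|\ge r$;
- $\lambda_i=\varepsilon$ and $\|x_i\|\ge R\sqrt{1-\varepsilon}$.

In either case, (9) contradicts (5). ∎

*Proof of Theorem 1.* Let $O=B(0,r)$, so that $U\cup F(O)=X_r$. This set contains $0$.

Take a continuous map from a sphere into $X_r$. Since $L_2$ is convex, it extends to a map $f$ from the closed disc into $L_2$. The image $K$ of $f$ is compact, so $K\subset X_R$ for some $R$. Apply Lemma 3, with $K_0$ the image of the sphere, and replace $f$ by $\Phi_\varepsilon f$. The boundary map changes by a homotopy within $X_r$, and $R$ is multiplied by $\sqrt{1-\varepsilon}$. After finitely many repetitions, the whole disc maps into $X_r$. The original map is therefore null-homotopic in $X_r$.

For (4), note that $X_r$ is the union of the open sets $W$ and $U$. Excision gives $\mathsf H_k(W,W\setminus D)\cong\mathsf H_k(X_r,U)$. Since $X_r$ and $L_2$ are both weakly contractible, inclusion identifies the latter group with $\mathsf H_k(L_2,U)$. ∎

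The first consequence is an invariance of domain theorem for causal operators.

**Corollary 1.** *If $F$ is admissible, then $D$ is either $L_2$ or nowhere dense. Consequently, a well-posed loop (2), with $H_2$ causal and incrementally bounded, is incrementally stable if and only if:*

1. *$H_1$ has an incremental coprime factorization;*
2. *the loop has an incremental bound on its domain;*
3. *the domain has an interior point.*

*Proof.* Suppose $D$ has an interior point. Choose a ball $O$ such that $F(O)$ lies in the interior of $D$. Then $F(O)$ is open in $L_2$. The connected set $U\cup F(O)$ is thus a disjoint union of two open sets, so $U$ is empty. Since $D$ is closed, the dichotomy follows.

Lemma 1 now gives sufficiency of the three conditions. Necessity of the first was noted after Definition 1, and that of the others is immediate. ∎

We also need a form of (4) for balls in the input space. Note that $L\gamma\ge1$.

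**Lemma 4.** *Let $F$ be admissible, let $u_0\in D$, and put $U(\eta)=U\cap B(u_0,\eta)$. For every $\eta>0$:*

1. *the map $\widetilde{\mathsf H}_*(U(\eta))\to\widetilde{\mathsf H}_*(U)$ is onto;*
2. *every element of its kernel vanishes in $\widetilde{\mathsf H}_*(U(L\gamma\eta))$.*

*Proof.* Center $F$ at $\Sigma u_0$, and identify $\widetilde{\mathsf H}_{k-1}(U(\eta))$ with $\mathsf H_k(B(0,\eta),B(0,\eta)\setminus D)$. The set $X_r$ is open, being the complement of the image of a closed set. Hence $W_r:=B(0,Lr)\cap X_r$ is open. It satisfies $W_r\cap D=F(B(0,r))$, so (4) applies to it.

Since $W_{\eta/L}\subset B(0,\eta)$, the isomorphism (4) factors through $B(0,\eta)$. This proves the first statement. By (A3),
$$
B(0,\eta)\subset W_{\gamma\eta}\subset B(0,L\gamma\eta).
$$
A class in the kernel therefore already vanishes in $\mathsf H_*(W_{\gamma\eta},W_{\gamma\eta}\setminus D)$. This proves the second. ∎

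**Corollary 2.** *If $F$ is admissible, every connected component of $U$ has the whole of $D$ as its boundary.*

*Proof.* Suppose $U$ is nonempty, and let $u_0\in D$. By Corollary 1, each $U(\eta)$ is nonempty. By Lemma 4 in degree zero, it meets every component of $U$. Conversely, the components of $U$ are open, so their boundary points lie in $D$. ∎

Thus every component of the destabilizing set can be reached by an arbitrarily small perturbation of any input in the domain.

## IV. Comparison and homotopy

The next theorem compares two loops on one ball, of any center and radius. Their difference need not have small incremental gain, and is unrestricted outside that ball.

**Theorem 2 (Comparison).** *Let $F$ and $G$ be admissible with constants $L,\gamma$, and let $U_F,U_G$ be their destabilizing sets. Suppose that, for some $x_0\in L_2$ and $s>0$,*
$$
\|Fx-Gx\|\le\frac{s}{12L\gamma^2}\qquad\text{whenever }\|x-x_0\|\le s .
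$$
*Then $\widetilde{\mathsf H}_*(U_F)\cong\widetilde{\mathsf H}_*(U_G)$.*

*Proof.* Center both operators at $x_0$, and put $c=L\gamma$ and $\beta=s/(6L\gamma^2)$. Then $\|Fx-Gx\|\le\beta$ for $\|x\|\le s$, and $3c\beta=s/(2\gamma)$. Denote the inverses by $\Sigma_F,\Sigma_G$, and write $U_F(\eta)=U_F\cap B(0,\eta)$, and similarly for $G$. By (A3),
$$
\|v\|<3c\beta\ \text{ and }\ \|P_\tau\Sigma_Fv\|=s/2\ \text{ for some }\tau\quad\Longrightarrow\quad v\in U_F, \tag{10}
$$
and the same holds for $G$.

Let $\chi$ equal $1$ on $[0,s/2]$, vanish on $[s,\infty)$, and be affine in between. For $u\in U_F$ and $x=\Sigma_Fu$, the function $t\mapsto\|P_tx\|$ is continuous and nondecreasing, and tends to infinity. Define
$$
\theta(u)(t):=u(t)+\chi(\|P_tx\|)\,(Gx-Fx)(t).
$$
The correction vanishes after a time $\sigma$ at which $\|P_\sigma x\|=s$. By causality,
$$
\|\theta(u)-u\|\le\|GP_\sigma x-FP_\sigma x\|\le\beta .
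$$

The map $\theta$ is continuous on $U_F$. Indeed, choose $S$ with $\|P_S\Sigma_Fu\|>s$. For all $u'$ near $u$, the correction is supported in $[0,S]$. There it depends continuously on $P_S\Sigma_Fu'$, because the factor involving $\chi$ does so in the supremum norm.

Choose $\tau$ with $\|P_\tau x\|=s/2$. On $[0,\tau]$ we have $\theta(u)=Gx$, and hence
$$
P_\tau\Sigma_G\theta(u)=P_\tau x. \tag{11}
$$
By (10), $\theta$ maps $U_F(\eta)$ into $U_G(\eta+\beta)$ whenever $\eta+\beta\le3c\beta$.

Define $\theta'$ by exchanging $F$ and $G$. For $u\in U_F(\beta)$, equation (11) shows that $\theta'\theta(u)$ agrees with $Fx=u$ on $[0,\tau]$. Every point of the segment from $u$ to $\theta'\theta(u)$ therefore agrees with $u$ on $[0,\tau]$, and has norm less than $3\beta$. By (10), this segment lies in $U_F$. Thus $\theta'\theta:U_F(\beta)\to U_F$ is homotopic to the inclusion. The same holds with $F$ and $G$ exchanged.

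Define $\Theta:\widetilde{\mathsf H}_*(U_F)\to\widetilde{\mathsf H}_*(U_G)$ as follows. By Lemma 4, any class has a representative in $U_F(2\beta)$; apply $\theta$ to it. By the same lemma, two such representatives are homologous in $U_F(2c\beta)$. This set is still mapped into $U_G$ by $\theta$, so $\Theta$ is a well-defined homomorphism. Define $\Theta'$ in the same way.

To compute $\Theta'\Theta$, choose the representative in $U_F(\beta)$. Its image lies in $U_G(2\beta)$, so may be used to evaluate $\Theta'$. The homotopy above gives $\Theta'\Theta=I$. By symmetry, $\Theta\Theta'=I$. ∎

This gives a homotopy theorem which transports instability as well as stability.

**Corollary 3.** *Let $F_\tau$, $\tau\in[0,1]$, be admissible with common constants. Suppose that, for each $\tau$, there is a ball on which $F_\nu\to F_\tau$ uniformly as $\nu\to\tau$. Then $\widetilde{\mathsf H}_*(U_{F_\tau})$ is independent of $\tau$. In particular, $F_0(L_2)=L_2$ if and only if $F_1(L_2)=L_2$.*

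*Proof.* By Theorem 2, the isomorphism class of the homology is locally constant in $\tau$. ∎

The continuity required here is much weaker than that of the path in [3]. In exchange, causality and well-posedness are assumed along the path.

We now compare the loop with a linear one.

**Theorem 3 (Nonlinear Nyquist theorem).** *Let $F$ be admissible, and let $A$ be a bounded causal linear operator satisfying (A2). Suppose that either $A$ is the Fréchet derivative of $F$ at one point of $L_2$, or $\|Fx-Ax\|=o(\|x\|)$ as $\|x\|\to\infty$. Let $Z$ be the codimension of $A(L_2)$ in $L_2$. Then*
$$
\widetilde{\mathsf H}_*(U)\cong\widetilde{\mathsf H}_*(S^{Z-1})\quad\text{if }Z<\infty,
$$
*and $\widetilde{\mathsf H}_*(U)=0$ if $Z=\infty$. In particular:*

1. *$D=L_2$ if and only if $Z=0$.*
2. *If $Z=1$, then $U$ has exactly two components, and $D$ is the boundary of each.*
3. *If $2\le Z<\infty$, then $U$ is connected, and every ball centered on $D$ contains a $(Z-1)$-cycle of destabilizing inputs which does not bound in $U$.*

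*Proof.* In the first case, center $F$ at the point of differentiability. In either case $Ax$ is a limit of $F(tx)/t$, as $t\to0$ or as $t\to\infty$. Hence $A$ inherits the bounds in (A1) and (A3), and is admissible.

The supremum of $\|Fx-Ax\|$ over $\|x\|\le s$ is $o(s)$, as $s\to0$ in the first case and as $s\to\infty$ in the second. Theorem 2 therefore applies with $G=A$.

The set $U_A$ is the complement of a closed subspace of codimension $Z$. It is homotopy equivalent to the unit sphere of the orthogonal complement, which is contractible when $Z=\infty$. This gives the homology of $U$. The three statements follow from it, together with Corollary 2 and Lemma 4. ∎

Suppose $A$ has a stable rational transfer function with $\det A(\infty)\ne0$. Then (A2) holds, and (A3) excludes zeros on the imaginary axis. By inner–outer factorization, $Z$ is the number of zeros of $\det A(s)$ in the open right half-plane, counted with multiplicity. These are the unstable poles of the linearized closed loop [16]. The classical Nyquist criterion counts them as the number of unstable open-loop poles plus the number of clockwise encirclements.

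We do not claim that $D$ is a manifold. Nor do we know whether, for an admissible operator with no linearization, $U$ must be acyclic or have the homology of a sphere.

## V. SRG separation

Combining the preceding results with Lemma 2 gives an exact stability test for loops with separated SRGs.

**Corollary 4.** *Let $H_1$ have an incremental coprime factorization, let $H_2$ be causal and incrementally bounded, and let $[H_1,H_2]$ be well-posed. Suppose that*
$$
\operatorname{dist}\bigl(\operatorname{SRG}(H_1)^{-1},-\operatorname{SRG}(H_2)\bigr)\ge m>0 .
$$
*Then either the loop is incrementally stable, with incremental gain at most $1/m$, or its destabilizing inputs are open and dense in $L_2$. If $M+H_2N$ has a linearization as in Theorem 3, the first alternative holds if and only if $Z=0$.*

*Proof.* By Lemmas 1 and 2, the operator (3) is admissible. Apply Corollary 1 and Theorem 3. ∎

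Separation is required at $\tau=1$ only. The corollary therefore covers open-loop unstable plants, and conditionally stable loops, for which the SRGs must meet at some smaller gain. Only one trajectory needs a linearization, as the following example illustrates.

**Example 1.** Let $H_1$ be strictly proper and rational, with a rational coprime factorization. Then $N$ is stable and strictly proper, so $\|Nx\|_\infty\le C\|x\|$ for some $C$.

Let $\phi$ be Lipschitz and differentiable at $0$, with $\phi(0)=0$. Let $H_2$ be any causal, incrementally bounded operator such that $(H_2y)(t)=\phi(y(t))$ whenever $\|y\|$ is sufficiently small. At larger energies it may be nonsmooth and time-varying, with permanent memory. As $\|x\|\to0$,
$$
\|H_2Nx-\phi'(0)Nx\|=o(\|x\|).
$$
Thus $A=M+\phi'(0)N$ is the Fréchet derivative of (3) at $0$, and $A(\infty)=M(\infty)$ is invertible. If the loop is well-posed and its SRGs are separated as in Corollary 4, it is incrementally stable exactly when $H_1$ and the constant gain $\phi'(0)$ pass the classical Nyquist test.

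## VI. Incremental IQCs

The incremental bound can also be verified by a quadratic constraint, using the standard estimate behind [2] and [3]. Let $\sigma(p)=\langle p,\Pi p\rangle$, where $\Pi$ is a bounded self-adjoint operator on $L_2\times L_2$. No sign conditions are placed on the blocks of $\Pi$.

**Corollary 5.** *Let $H_1$ have an incremental coprime factorization, let $H_2$ be causal and incrementally bounded, and let $[H_1,H_2]$ be well-posed. Suppose that, for some $\alpha>0$,*
$$
\sigma(\Delta y,\Delta w)\ge0
$$
*for all pairs of $L_2$ trajectories $w=H_2y$, and*
$$
\sigma(\Delta y,-\Delta e)\le-\alpha\bigl(\|\Delta y\|^2+\|\Delta e\|^2\bigr)
$$
*for all pairs of $L_2$ trajectories $y=H_1e$. Then the loop is incrementally stable if and only if its domain has an interior point. If $M+H_2N$ has a linearization as in Theorem 3, this holds if and only if $Z=0$.*

*Proof.* For two $L_2$ solutions of (2), put $p=(\Delta y,-\Delta e)$. Then $(\Delta y,\Delta w)=p+(0,\Delta u)$, so
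$$
0\le-\alpha\|p\|^2+2\|\Pi\|\,\|p\|\,\|\Delta u\|+\|\Pi\|\,\|\Delta u\|^2 .
$$
Hence $\|p\|$ is at most a fixed multiple of $\|\Delta u\|$. The result follows from Lemma 1, Corollary 1 and Theorem 3. ∎

## VII. Replacing the incremental bound by a gain bound

In a homotopy argument for well-posed loops, a non-incremental gain bound suffices [2]. For localization it does not, even when both components are time-invariant and incrementally bounded.

**Example 2.** Consider scalar signals. Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be affine in between. Put
$$
x^\flat(t):=\chi(\|P_tx\|)\,x(t).
$$
Then $\|x^\flat\|\le2$.

The map $x\mapsto x^\flat$ is causal and Lipschitz. To see this, consider the times at which $\|P_tx\|\le\|P_tx'\|$, and write the increment there as
$$
\chi(\|P_tx'\|)(x-x')+\bigl(\chi(\|P_tx\|)-\chi(\|P_tx'\|)\bigr)x .
$$
The second term vanishes unless $\|P_tx\|<2$, so its norm is at most $2\|x-x'\|$. The remaining times are treated symmetrically.

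Let $H_1x=x-x^\flat$, and let $H_2$ have transfer function $-2/(s+1)$. The loop is a Volterra equation with a bounded kernel and a causal Lipschitz nonlinearity, so it is well-posed by Picard iteration. Taking $M=I$, we have
$$
Fx=x^\flat+Q(x-x^\flat),\qquad Q(s)=\frac{s-1}{s+1}.
$$

Since $Q$ is an isometry, $\|Fx\|\ge\|x\|-4$. Since $Fx$ agrees with $x$ until $\|P_tx\|$ reaches $1$, we also have $\|Fx\|\ge\min(\|x\|,1)$. Together these give the gain bound
$$
\|x\|\le5\|Fx\|\qquad\text{for all }x\in L_2 .
$$

Moreover, $F$ is the identity on the unit ball. The domain therefore has interior, and the linearization at $0$ has $Z=0$. However, the range of $Q$ is orthogonal to $e^{-t}$. The domain lies within distance $2$ of this hyperplane, and so is not $L_2$. Thus Corollary 1 and Theorem 3 both fail if (A3) is replaced by a gain bound.
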